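\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Dmin}{\Delta_{\min}}

\title{No Clipping Needed: A Short Proof of Adaptive Regret Bounds\\
for Experts with Heavy-Tailed Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moulin, Esposito and van der Hoeven proved that a learner with $K$ experts can
achieve $\cO(\sqrt{\theta T\log K})$ regret over $T$ rounds when the losses have
second moments at most $\theta$, without knowing $\theta$. They also proved a
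best-of-both-worlds version with $\log(KT)$ in place of $\log K$. Their proofs,
and a later generalization, clip the losses to stabilize the weights, analyze an
algorithm on the clipped losses, and then bound the bias. We give a self-contained
proof of about one page that has none of these steps. The algorithm runs on the
observed losses, and its one-round analysis uses only $\log x\le x-1$ and the
Cauchy--Schwarz inequality in the plane. Both theorems, and the accompanying
bound for the squared loss, follow from a single deterministic inequality.
\end{abstract}

\section{Introduction}

In prediction with expert advice \citep{vovk,lw}, a learner plays for $T$ rounds
against $K$ experts. In round $t$ it commits to a probability vector $p_t$ on
$[K]$, after which a loss function $f_t$ is revealed and the learner pays
$f_t(p_t)$. Writing $e_j$ for the point mass on expert $j$, its pseudo-regret is
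\[
R_T=\max_{j\in[K]}R_T(e_j),\qquad
R_T(e_j)=\E\Bigl[\sum_{t=1}^T\bigl(f_t(p_t)-f_t(e_j)\bigr)\Bigr].
\]

Classical adaptive regret bounds contain an additive term of the size of the
largest loss. \citet{moulin} observed that this term can be of order $\sqrt{KT}$
when only second moments are bounded, and designed two algorithms that avoid it.
One is based on follow the regularized leader (FTRL) and gives the optimal
worst-case rate. The other is based on online mirror descent (OMD) and also adapts
to easy environments. Both discard large instantaneous regrets so that a single
update cannot change a weight too much. Each has its own analysis, much of which
accounts for the discarded quantities.

We show that no bound on the change of the weights is needed. The error of a round
can be split into a part proportional to the old weight and a part proportional to
the new one, and the growth of the regularizer cancels the second part. This gives
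short proofs of all three upper bounds of \citet{moulin}, using one algorithm with
one parameter $\gamma$:
\begin{enumerate}
\item With $\gamma=\log(eK)$, the regret for linear losses is
$\cO(\sqrt{\theta T\log K})$.
\item With $\gamma=\log(KT)$, it is $\cO(\sqrt{\theta T\log(KT)})$, and it drops to
$\cO(\theta\log(KT)/\Dmin)$ for i.i.d.\ losses with gap $\Dmin$. General
self-bounded environments are covered too.
\item With $\gamma=\log(KT)$, the regret for the squared loss is
$\cO((Y^2+\sigma)\log(KT))$, where $Y$ bounds the predictions and $\sigma$ bounds
the second moment of the outcomes.
\end{enumerate}
The rates are those of \citet{moulin}. Our contribution is the proof and the
simplification of the algorithm that it permits.

Section~\ref{sec:prelim} states the results and Section~\ref{sec:related} compares
the available proofs. Section~\ref{sec:key} proves the one scalar inequality we
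need. Section~\ref{sec:alg} gives the algorithm and the complete proofs, which rely
on no result from the online learning literature. Section~\ref{sec:future} lists
what is left open.

\section{Preliminaries and Results}\label{sec:prelim}

We keep the two settings of \citet{moulin}, including the convention $K,T\ge2$.

\subsection{Hedge Setting}

Here $f_t(p)=\langle p,\ell_t\rangle$ for a random vector $\ell_t\in\R^K$, and
$\E_t$ denotes expectation given $\ell_1,\dots,\ell_{t-1}$.

\begin{assumption}[finite second moments]\label{asp:mom}
For some $\theta$, unknown to the learner, $\E_t[\ell_t(i)^2]\le\theta$ for all
$t\in[T]$ and $i\in[K]$.
\end{assumption}

The main theorem is the following.

\begin{theorem}[\citealp{moulin}, Theorem 2.2]\label{th:main}
Under Assumption~\ref{asp:mom}, Algorithm~\ref{alg} with $\gamma=\log(eK)$, which
uses neither $\theta$ nor $T$, satisfies $R_T\le 9\sqrt{\theta T\log(eK)}$.
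\end{theorem}

Its companion concerns self-bounded environments \citep{zs}. These include i.i.d.\
losses with a unique best expert, for which $C=0$ and $\Dmin$ is the smallest gap
in mean loss.

\begin{assumption}[self-bounded environment]\label{asp:sb}
A unique expert $i^\star$ minimizes $\E[\sum_t\ell_t(i)]$, and
$R_T\ge\Dmin\,\E[\sum_t(1-p_t(i^\star))]-C$ for some $\Dmin>0$ and $C\ge0$.
\end{assumption}

\begin{theorem}[\citealp{moulin}, Theorem 2.4]\label{th:bobw}
Under Assumption~\ref{asp:mom}, Algorithm~\ref{alg} with $\gamma=\log(KT)$
satisfies $R_T\le10\sqrt{\theta T\log(KT)}$. If Assumption~\ref{asp:sb} holds as
well, then
\[
R_T\le\frac{100\,\theta\log(KT)}{\Dmin}+10\sqrt{\frac{C\theta\log(KT)}{\Dmin}}\,.
\]
\end{theorem}

\subsection{Quadratic Losses}

Here the learner first sees the experts' predictions $z_t\in\R^K$, and
$f_t(p)=(\langle p,z_t\rangle-y_t)^2$ for an outcome $y_t\in\R$. Accordingly,
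$\E_t$ conditions on the past and on $z_t$.

\begin{theorem}[\citealp{moulin}, Theorem 2.5]\label{th:sq}
Suppose that $|z_{t,i}|\le Y$ and $\E_t[y_t^2]\le\sigma$ for all $t$ and $i$. Then
Algorithm~\ref{alg} with $\gamma=\log(KT)$, run on the losses
\eqref{eq:surrogate}, satisfies $R_T\le68\,(Y^2+\sigma)\log(KT)$.
\end{theorem}

\paragraph{Notation.}
Let $r_t(i)=\langle p_t,\ell_t\rangle-\ell_t(i)$, so that
$\langle p_t,r_t\rangle=0$, and let $S_t(i)=\sum_{s\le t}r_s(i)$ be the realized
regret. Put
\begin{equation}\label{eq:u}
\bar v_t=\sum_{k=1}^Kp_t(k)\,r_t(k)^2,\qquad
u_t(i)=\bar v_t+r_t(i)^2=\sum_{k=1}^Kp_t(k)\bigl(\ell_t(k)-\ell_t(i)\bigr)^2 ,
\end{equation}
where the last equality is the bias--variance decomposition. The cumulative
versions are $\bar V_t=\sum_{s\le t}\bar v_s$ and $U_t(i)=\sum_{s\le t}u_s(i)$.
Note that $U_t(i)\ge\bar V_t$ and $\langle p_t,u_t\rangle=2\bar v_t$.

\section{Related Work}\label{sec:related}

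\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Proves & Losses in the update & Domain\\
\midrule
\citet{moulin}, FTRL & Theorem~\ref{th:main} & clipped and rescaled & simplex\\
\citet{moulin}, OMD & Theorem~\ref{th:bobw} & clipped & truncated simplex\\
\citet{si}, FTRL & Theorem~\ref{th:main} & clipped and rescaled & simplex\\
Algorithm~\ref{alg} & Theorems~\ref{th:main} and~\ref{th:bobw} & unmodified & simplex\\
\bottomrule
\end{tabular}
\caption{Algorithms for the Hedge setting with an unknown second moment.}
\label{tab}
\end{table}

Table~\ref{tab} lists the closest work. \citet{moulin} prove
Theorem~\ref{th:main} by running FTRL with the multi-scale entropy of
\citet{bubeck} on modified losses. Building on \citet{cutkosky} and
\citet{orseau}, they set large instantaneous regrets to zero and shrink the others
by a ratio of consecutive learning rates. They then invoke a local-norm regret
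bound for FTRL \citep{orabona}, control the intermediate point in that bound, and
estimate four bias terms: one for each modification, for the learner and for the
comparator. Theorem~\ref{th:bobw} has a separate proof through OMD.

Algorithm~\ref{alg} is a close relative of their FTRL algorithm. We take from it
the regularizer and, up to constants, the learning rates. We delete both
modifications of the losses and roughly double a constant offset in the exponent.
The bias terms then do not arise, and Lemma~\ref{lem:key} replaces the local-norm
analysis.

\paragraph{Online learning with heavy-tailed losses.}
\citet{si} extend both Hedge theorems to an unknown moment of order in $(1,2]$ and
prove lower bounds. Their FTRL algorithm has new learning rates, but retains the
clipping, the rescaling, and the resulting bias terms.
Appendix~\ref{app:moments} shows that our argument also gives their worst-case
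rate. For online convex optimization in Euclidean geometry, \citet{liu} showed that
classical methods tolerate heavy tails without clipping. Applied to the simplex,
Euclidean bounds are polynomial in $K$.

\paragraph{Adaptive algorithms and correction terms.}
Learning rates based on $\bar V_t$ go back to \citet{cms}. Their bounds, like those
of \citet{derooij} and \citet{mhammedi}, involve the range of the losses.
Cancelling a second-order error with a penalty is a known device for bounded losses
\citep{sl,clw}, and \citet{jc} use the growth of a regularizer for this purpose.
Deducing fast rates from a second-order bound is also standard \citep{gse}, and we
follow \citet{moulin} in that step.

\section{One Round with Unbounded Losses}\label{sec:key}

Suppose that an expert with inverse learning rate $a$ has instantaneous regret $r$,
and that its weight moves from $p$ to $q$. An analysis with the entropy has to bound
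\[
(q-p)\,r-a\bigl(q\log(q/p)-q+p\bigr).
\]
The usual step is to maximize over $q$, which gives $ap(e^{r/a}-1-r/a)$. This is
of order $pr^2/a$ only if $r$ is at most a constant times $a$. One is then led
either to raise $a$ to the size of the largest loss or to clip $r$. If we keep $q$
in the bound, the restriction disappears.

\begin{lemma}\label{lem:key}
Let $p,q>0$, $a,h\ge0$ and $r\in\R$ satisfy $r^2\le2ah+h^2$. Then
\[
(q-p)\,r+aq\log(p/q)\le a(p-q)+h(p+q).
\]
\end{lemma}

\begin{proof}
Taking $x=\sqrt{p/q}$ in $\log x\le x-1$ gives $q\log(p/q)\le2\sqrt{pq}-2q$. The
vector $(q-p,\,2\sqrt{pq})$ has length $p+q$, and the vector $(r,a)$ has length at
most $a+h$. By Cauchy--Schwarz, the left-hand side is therefore at most
\[
(q-p)\,r+2\sqrt{pq}\,a-2aq\le(p+q)(a+h)-2aq=a(p-q)+h(p+q).\qedhere
\]
\end{proof}

The first step is the classical comparison between relative entropy and Hellinger
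distance. In the application, $hp$ will add up to a variance term, and the
algorithm will supply a term $-hq$.

\section{Algorithm and Analysis}\label{sec:alg}

\begin{algorithm}[ht]
\caption{Multi-scale exponential weights without clipping}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\gamma\ge1$. \textbf{Initialize:} $p_1$ uniform,
$\lambda_0=0$, and $b_0(i)=0$ for all $i$.
\FOR{$t=1,2,\dots$}
\STATE Play $p_t$, observe $\ell_t$, and set $b_t(i)=\sqrt{U_t(i)/\gamma}$ for all $i$.
\STATE If $\bar V_t=0$, set $p_{t+1}=p_t$ and $\lambda_t=0$. Otherwise set
\[
p_{t+1}(i)=\exp\Bigl(\frac{S_t(i)-\lambda_t}{b_t(i)}-2\gamma\Bigr),
\quad\text{with $\lambda_t\in\R$ such that }\sum_ip_{t+1}(i)=1 .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\bar V_t>0$, all $b_t(i)$ are positive and the sum of the weights decreases
continuously from $\infty$ to $0$ as $\lambda_t$ ranges over $\R$. So $\lambda_t$
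exists and is unique, and a line search finds it. Multiplying all losses by a
positive constant leaves the weights unchanged. The update is FTRL with regularizer
$\sum_ib_t(i)p(i)(\log p(i)+2\gamma-1)$, although the proof does not use this.

\subsection{A Deterministic Regret Bound}

\begin{theorem}\label{th:path}
For all $\ell_1,\dots,\ell_T\in\R^K$ and $j\in[K]$, Algorithm~\ref{alg} satisfies
\[
S_T(j)\le4\sqrt{\gamma\,U_T(j)}+e^{-\gamma}\sum_{i=1}^K\sqrt{U_T(i)/\gamma}\,.
\]
\end{theorem}

\begin{proof}
All weights are positive, and for every $t\ge0$ and $i$ the update says that
\begin{equation}\label{eq:id}
S_t(i)=\lambda_t+b_t(i)\bigl(2\gamma+\log p_{t+1}(i)\bigr).
\end{equation}
(If $\bar V_t=0$, both sides are zero.) In particular,
$S_T(j)\le\lambda_T+2\sqrt{\gamma U_T(j)}$, and it remains to bound $\lambda_T$.

Fix $t\ge1$ and $i$, and abbreviate
\[
p=p_t(i),\quad q=p_{t+1}(i),\quad r=r_t(i),\quad
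a=b_{t-1}(i),\quad b=b_t(i),\quad d=b-a\ge0 .
\]
Subtracting \eqref{eq:id} at time $t-1$ from \eqref{eq:id} at time $t$ gives
\[
\lambda_t-\lambda_{t-1}=r+a\log(p/q)+d\log(e^{-\gamma}/q)-\gamma d .
\]
Since $r^2\le u_t(i)=\gamma(2ad+d^2)$ and $\gamma\ge1$, Lemma~\ref{lem:key} applies
with $h=\gamma d$. Multiply by $q$, then use the lemma for the first two terms and
$\log x\le x-1$ for the third:
\begin{align}
q\,(\lambda_t-\lambda_{t-1})
&\le pr+a(p-q)+\gamma d\,(p+q)+d\,(e^{-\gamma}-q)-\gamma d\,q\notag\\
&=pr+(ap-bq)+\gamma d\,p+e^{-\gamma}d .\label{eq:step}
\end{align}
Now sum over $i$ and $t$. The left-hand side sums to $\lambda_T$. The terms $pr$
sum to zero in each round. The terms $ap-bq$ telescope to
$-\langle p_{T+1},b_T\rangle\le0$. Hence
\[
\lambda_T\le\gamma\sum_{t=1}^T\langle p_t,b_t-b_{t-1}\rangle
+e^{-\gamma}\sum_{i=1}^Kb_T(i).
\]
Rounds with $\bar V_t=0$ contribute nothing to the first sum. In every other round,
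\[
\gamma\langle p_t,b_t-b_{t-1}\rangle
=\sum_{i=1}^K\frac{\sqrt\gamma\,p_t(i)\,u_t(i)}{\sqrt{U_t(i)}+\sqrt{U_{t-1}(i)}}
\le\frac{2\sqrt\gamma\,\bar v_t}{\sqrt{\bar V_t}+\sqrt{\bar V_{t-1}}}
=2\sqrt{\gamma\bar V_t}-2\sqrt{\gamma\bar V_{t-1}}\,.
\]
So the first sum is at most $2\sqrt{\gamma\bar V_T}\le2\sqrt{\gamma U_T(j)}$, and
the theorem follows.
\end{proof}

\subsection{Adversarial and Self-Bounded Environments}

Let $N(i)=\E[\sum_t(1-p_t(i))]\le T$. The term $k=i$ in \eqref{eq:u} vanishes and
$p_t$ is determined by the past, so Assumption~\ref{asp:mom} gives
$\E_t[u_t(i)]\le4\theta(1-p_t(i))$. Thus $\E[U_T(i)]\le4\theta N(i)$. Taking
expectations in Theorem~\ref{th:path} and applying Jensen's inequality yields
\begin{equation}\label{eq:exp}
R_T(e_j)\le8\sqrt{\gamma\theta N(j)}+2Ke^{-\gamma}\sqrt{\theta T}
\qquad\text{for all }j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
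In \eqref{eq:exp}, use $N(j)\le T$ and $2Ke^{-\gamma}=2/e\le\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bobw}]
The last term of \eqref{eq:exp} is now $2\sqrt{\theta/T}$. As $p_1$ is uniform,
$N(j)\ge1/2\ge1/T$, and so $R_T(e_j)\le10\sqrt{\gamma\theta N(j)}$. This gives the
first claim. Under Assumption~\ref{asp:sb} we have $R_T=R_T(e_{i^\star})$ and
$N(i^\star)\le(R_T+C)/\Dmin$. With $A=100\gamma\theta/\Dmin$, it follows that
$R_T\le\sqrt{A(R_T+C)}$, and therefore $R_T\le A+\sqrt{AC}$.
\end{proof}

\subsection{The Squared Loss}

Let $\bar z_t=\langle p_t,z_t\rangle$. We use the surrogate losses of
\citet{moulin},
\begin{equation}\label{eq:surrogate}
\ell_t(i)=\tfrac12(z_{t,i}-y_t)^2+z_{t,i}(\bar z_t-y_t).
\end{equation}
The pairwise form of $u_t$ in \eqref{eq:u} reduces the variance calculation to one
factorization.

\begin{proof}[Proof of Theorem~\ref{th:sq}]
Let $\rho=Y^2+\sigma$, $w_t(i)=\sum_kp_t(k)(z_{t,k}-z_{t,i})^2$, and
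$W(i)=\E[\sum_tw_t(i)]\le4\rho T$. Fix $j$ and write $D_t=f_t(p_t)-f_t(e_j)$. The
two summands of \eqref{eq:surrogate} contribute
\[
\tfrac12D_t+\tfrac12\sum_kp_t(k)(z_{t,k}-\bar z_t)^2
\qquad\text{and}\qquad
\tfrac12D_t+\tfrac12(\bar z_t-z_{t,j})^2
\]
to $r_t(j)$, respectively. Hence $D_t=r_t(j)-\frac12w_t(j)$. Moreover,
\[
\ell_t(k)-\ell_t(i)
=(z_{t,k}-z_{t,i})\Bigl(\frac{z_{t,k}+z_{t,i}}2+\bar z_t-2y_t\Bigr).
\]
The square of the last factor is at most $8(Y^2+y_t^2)$, so \eqref{eq:u} gives
$\E[U_T(i)]\le8\rho W(i)$. By Theorem~\ref{th:path} and Jensen's inequality,
\[
R_T(e_j)\le4\sqrt{8\gamma\rho W(j)}-\tfrac12W(j)+\frac{\sqrt{32\rho^2T}}{T}
\le64\gamma\rho+4\rho\le68\gamma\rho ,
\]
where we used $c\sqrt x-x/2\le c^2/2$ and $T\ge2$.
\end{proof}

\section{Future Work}\label{sec:future}

The horizon enters Theorems~\ref{th:bobw} and~\ref{th:sq} only because $\gamma$
must be large enough to suppress the last term of Theorem~\ref{th:path}. Our
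argument does not settle whether $\log(KT)$ can be replaced by $\log K$ in
Theorem~\ref{th:bobw}, a question raised by \citet{moulin}. \citet{si} achieve this
when $\theta$ is known. It would also be useful to have an equally short analysis
of an update that needs no line search.

\appendix

\section{Recovering the Pathwise Bounds of Moulin et al.}

Neither appendix is needed for the theorems above. They show that the shorter
argument also gives known stronger forms of the worst-case bound.

\citet{moulin} state two bounds that hold for every loss sequence, in terms of
$\bar V_T$ and $V_T(i)=U_T(i)-\bar V_T$. The one for FTRL (their Theorem~C.1) is
\[
S_T(j)=\cO\Bigl(\sqrt{(\bar V_T+V_T(j))\log K}+\frac1K\sum_i\sqrt{V_T(i)}\Bigr).
\]
This follows from Theorem~\ref{th:path} with $\gamma=\log(eK)$, because
$\sqrt{U_T(i)}\le\sqrt{\bar V_T}+\sqrt{V_T(i)}$. The one for OMD (their
Theorem~B.2) has $\log(KT)$ and no average over the experts. We obtain it by mixing
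with the uniform distribution.

\begin{proposition}
Compute $p_t$ by Algorithm~\ref{alg} with $\gamma=\log(KT)$, but play
$\hat p_t(i)=(1-\frac1T)p_t(i)+\frac1{KT}$. Let $\hat S_T$ and $\hat U_T$ be defined
with $\hat p_t$ in place of $p_t$. Then $\hat S_T(j)\le7\sqrt{\gamma\hat U_T(j)}$
for every loss sequence and every $j$.
\end{proposition}

\begin{proof}
Let $Q_i=\sum_t(\ell_t(i)-\ell_t(j))^2$ and $Q=\frac1K\sum_iQ_i$. By \eqref{eq:u}
and Cauchy--Schwarz, respectively,
\[
\hat U_T(j)=(1-\tfrac1T)U_T(j)+Q/T,\qquad
\hat S_T(j)\le(1-\tfrac1T)S_T(j)+\sqrt{Q/T}.
\]
Minkowski's inequality gives $\sqrt{U_T(i)}\le\sqrt{U_T(j)}+\sqrt{Q_i}$. So the last
term of Theorem~\ref{th:path} is at most $(\sqrt{U_T(j)}+\sqrt Q)/T$, and
$S_T(j)\le5\sqrt{\gamma U_T(j)}+\sqrt{Q/T}$. Therefore
\[
\hat S_T(j)\le5\sqrt{\gamma(1-\tfrac1T)U_T(j)}+2\sqrt{Q/T}
\le7\sqrt{\gamma\hat U_T(j)}\,.\qedhere
\]
\end{proof}

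\section{Moments of Unknown Order}\label{app:moments}

Like \citet{si}, and in the spirit of AdaHedge \citep{derooij}, we now build the
scales from accumulated one-round errors, with one sum for each expert and one for
the learner. As the error we take the smallest $h$ allowed by Lemma~\ref{lem:key}:
\begin{gather*}
h_t(i)=\sqrt{b_{t-1}(i)^2+r_t(i)^2}-b_{t-1}(i),\\
H_t(i)=\sum_{s\le t}h_s(i),\qquad
\bar H_t=\sum_{s\le t}\langle p_s,h_s\rangle,\qquad
b_t(i)=\frac{\bar H_t+H_t(i)}\gamma .
\end{gather*}
As before, the $b_t(i)$ are nondecreasing in $t$, all zero if $\bar V_t=0$, and all
positive otherwise. The resulting rate is the minimax rate of \citet{si}.

\begin{proposition}
Suppose that $\E_t[|\ell_t(i)|^\alpha]\le\theta$ for all $t$ and $i$, where
$\alpha\in(1,2]$ and $\theta$ are unknown. With the scales above and
$\gamma=\log(eK)$, Algorithm~\ref{alg} satisfies
$R_T\le24\,(\theta T)^{1/\alpha}\gamma^{1-1/\alpha}$.
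\end{proposition}

\begin{proof}
Use the notation of the proof of Theorem~\ref{th:path}, and apply
Lemma~\ref{lem:key} with $h=h_t(i)$. Since $h\le\gamma d$, inequality
\eqref{eq:step} holds with $hp$ in place of $\gamma d\,p$. Summing gives
$\lambda_T\le\bar H_T+e^{-\gamma}\sum_ib_T(i)$, so by \eqref{eq:id}
\begin{equation}\label{eq:H}
S_T(j)\le3\bar H_T+2H_T(j)+\frac1{eK}\sum_i\bigl(\bar H_T+H_T(i)\bigr).
\end{equation}
We have $h\le|r|$, and for $0\le x\le\gamma a$ also
$h(x+h)\le\gamma h(2a+h)=\gamma r^2$. Thus
\[
(x+h)^\alpha-x^\alpha\le\alpha h(x+h)^{\alpha-1}
=\alpha h^{2-\alpha}\bigl(h(x+h)\bigr)^{\alpha-1}\le2\gamma^{\alpha-1}|r|^\alpha .
\]
Apply this first with $x=H_{t-1}(i)$. Then apply it with $x=\bar H_{t-1}$,
averaging over $i\sim p_t$ and using Jensen's inequality. Summing over $t$ gives
\[
H_T(i)^\alpha\le2\gamma^{\alpha-1}\sum_t|r_t(i)|^\alpha,\qquad
\bar H_T^\alpha\le2\gamma^{\alpha-1}\sum_t\sum_ip_t(i)|r_t(i)|^\alpha .
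\]
By Minkowski's inequality, $\E_t[|r_t(i)|^\alpha]\le2^\alpha\theta$. Hence
$\E[H_T(i)]$ and $\E[\bar H_T]$ are at most
$4(\theta T)^{1/\alpha}\gamma^{1-1/\alpha}$, and the claim follows from
\eqref{eq:H}.
\end{proof}

\end{document}
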